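# The Effective Receptive Field Determines the Adversarial Robustness of Maximum-Margin ReLU Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Boland and Pinson bounded the relative robustness of maximum-margin linear Convolutional Neural Networks (CNNs) between one and a quantity exponentially small in the depth. They observed that it falls as kernels grow and layers are added. We determine the rate of this fall for ReLU networks with any number of channels. The data form $N$ clusters around $d$-dimensional Gaussian images with $D$ pixels and power spectrum $|\omega|^{-\alpha}$, where $0\le\alpha<d$. Consider any CNN with $L\ge2$ layers of kernel size $s\ge2$ whose margin is within a constant factor of the maximum. At high resolution, its $\ell_2$ robustness on all but a small fraction of the clusters is

$$\Theta\Big(\sqrt{D/N}\,\big(s\sqrt L\big)^{-(d-\alpha)/2}\Big).$$

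The constants do not depend on depth, width or kernel size. These networks generalize, and the same architecture contains networks with robustness of order $\sqrt{D/N}$. The loss is therefore caused by margin maximization, and it depends on the architecture only through the effective receptive field $s\sqrt L$.

## 1. Introduction

Gradient-based training favors networks whose margin is large relative to the norm of their weights [11, 15, 21]. A large margin in this sense need not keep the decision boundary far from the data, and the discrepancy depends on the architecture. For linear CNNs on two-dimensional images, Boland and Pinson [2] showed that raising the kernel size from $1$ to $s$ multiplies the robustness of the minimum-norm solution by a factor between $s^{-L}$ and $1$. Their experiments show a decrease, but their bounds allow anything from no loss to an exponential one. They left nonlinear networks open.

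We prove that the decrease occurs on random images, find its order, and show that it is the same for linear and ReLU networks. There are three contributions: (1) We show that the features of a norm-bounded CNN, however deep and wide, lie close to a linear subspace with a bounded number of dimensions per effective receptive field; (2) We deduce matching upper and lower bounds on the robustness of every network that attains a constant fraction of the maximum margin, valid on test samples; and (3) We show that gradient flow attains such a margin from an explicit family of initializations, without any convergence assumption.

Besides [2], the closest results are those of Vardi et al. [20] and Frei et al. [9]. They proved that implicit bias limits the robustness of two-layer fully connected ReLU networks to order $\sqrt{D/N}$, for $N$ nearly orthogonal points or clusters. Their theorems cover all stationary points of the margin problem. Ours requires a near-optimal margin, but it holds at every depth and exhibits a further loss, unbounded in $s$ and $L$, that is specific to convolution. Appendix A discusses other work and the origin of the tools we use.

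## 2. Preliminary

An image is a real function on $G=\mathbb Z_n^d$, where $d\in\{1,2\}$ and $D=n^d$. A field is a function from $G$ to some $\mathbb R^c$. The symbol $\|\cdot\|$ is the Euclidean norm of all entries, also for matrices and operators. The operator norm is written $\|\cdot\|_{\rm op}$.

**Definition 1 (Adversarial robustness)** *The robustness of $f$ at $x$ is $\epsilon(f|x)=\inf\{\|\eta\|: f(x+\eta)=0\}$.*

**Definition 2 (CNN)** *A kernel of size $s$ is a family of matrices $K=(K_j)$, $j\in\{0,\dots,s-1\}^d$. It acts on fields by $(K\circledast h)_u=s^{-d/2}\sum_jK_jh_{u+j}$. A CNN with kernel sizes $s_1,\dots,s_L$ and parameters $\theta=(K^{(1)},\dots,K^{(L)},w)$ is*

$$h^{(0)}=x,\qquad h^{(l)}=\sigma\big(K^{(l)}\circledast h^{(l-1)}\big),\qquad f_\theta(x)=\langle w,h^{(L)}\rangle .$$

*The activation $\sigma$ is either the ReLU or the identity, and the numbers of channels are arbitrary. The feature map $\Phi(x)=h^{(L)}$ is normalized if every $\|K^{(l)}\|\le1$. The network is normalized if also $\|w\|\le1$.*

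Normalized networks and feature maps are 1-Lipschitz. With one channel and the identity activation, this is the model of [2] up to a positive factor.

**Definition 3 (Near-optimal margin)** *The margin of $\theta$ on a training set is*

$$\gamma(\theta)=\frac{\min_{(x,y)}\,y f_\theta(x)}{\|w\|\prod_l\|K^{(l)}\|}.$$

*Let $\gamma^*$ be its maximum over the given architecture. A network is $\kappa$-optimal if $\gamma(\theta)\ge\kappa\gamma^*$.*

The minimum-norm solutions used in [2] to describe implicit bias are 1-optimal (Appendix C).

Frequencies $\omega$ range over $(\frac1n\mathbb Z/\mathbb Z)^d$, and $|\omega|$ is the sup-distance to $0$.

**Definition 4 (Clustered images)** *Fix $\alpha\in[0,d)$, $\tau\in[0,1]$ and an even number $N$. The centers $\mu_1,\dots,\mu_N$ are independent copies of a centered Gaussian image $\mu$, whose covariance is the Fourier multiplier*

$$S(\omega)=(|\omega|+1/n)^{-\alpha}.$$

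*Cluster $i$ has label $y_i=(-1)^i$. A sample from it is $\mu_i+\tau\zeta$, with $\zeta$ an independent standard Gaussian image. The training set contains $M$ samples $x_{i1},\dots,x_{iM}$ from each cluster.*

The case $\alpha=0$ is white noise, and power laws are the usual model for the spectra of natural images. Our results involve the quantities

$$\rho=\Big(1+\sum_l(s_l^2-1)\Big)^{1/2},\qquad m=\frac D{\rho^d},\qquad r=\sqrt{\frac DN}\,\rho^{-(d-\alpha)/2},\qquad P=\Big(\frac n\rho\Big)^{d-\alpha}.\tag{1}$$

Up to a constant, $\rho$ is the side of the effective receptive field of Luo et al. [14], and $m$ is the number of such fields in the image.

**Assumption 5** *(i) No layer dominates: $s_l^2-1\le\frac12\sum_k(s_k^2-1)$ for all $l$.*

*(ii) For a constant $C_0$, we have $P\ge C_0(LN\rho^d)^6$ and $C_0N\rho^d\le M\le\exp(P^{1/4})$.*

Part (i) holds for equal kernel sizes when $L\ge2$, and also when all sizes are $1$. Part (ii) asks for a resolution polynomial in the other parameters. When $\tau=0$, the value of $M$ is immaterial.

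Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\alpha$, and $C_\delta$ may also depend on $\delta$. Their values may change between occurrences.

## 3. Robustness Bounds from Implicit Bias in ReLU CNNs

A kernel of unit norm can transmit only a narrow band of frequencies at nearly full gain. In a linear network the band narrows with each layer. A ReLU creates new frequencies, so the Fourier transform no longer diagonalizes the network. The following lemma takes the place of that diagonalization.

**Lemma 6 (Few effective features)** *Let $\delta\in(0,1)$, and suppose Assumption 5(i) holds and $n\ge C_\delta\rho$. Let $\Phi$ be a normalized feature map and $x$ a centered Gaussian image with covariance at most the identity. Then there is a linear subspace $U$ with*

$$\dim U\le C_\delta m,\qquad \mathbb E\,\mathrm{dist}(\Phi(x),U)^2\le\delta m .$$

It follows that a network can be described with $O(m)$ bits, up to an error that is small compared with the maximum margin. If the network is near-optimal, this description determines its decisions on most clusters. Gaussian concentration then produces a nearby dataset on which those decisions are reversed. This yields our main result.

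**Theorem 7 (Robustness of near-optimal CNNs)** *For all $\kappa,\beta\in(0,1]$ there is $C_0=C_0(d,\alpha,\kappa,\beta)$ with the following property. Under Assumption 5, with probability at least $1-e^{-\sqrt P}$ over the centers and the training set, the statements below hold for all numbers of channels and all $\kappa$-optimal networks $f$ simultaneously.*

*(a) The maximum margin satisfies $cr\le\gamma^*\le Cr$.*

*(b) Every training point $x$ has $\epsilon(f|x)\ge c\kappa r$. A fresh sample from any cluster is classified correctly and satisfies the same bound with probability at least $1-e^{-\sqrt P}$.*

*(c) For at least $(1-\beta)N$ clusters $i$ there is a vector $\eta_i$ with $\|\eta_i\|\le C_0r$ such that a fresh sample $x$ from cluster $i$ has $y_if(x+\eta_i)<0$ with probability at least $1-e^{-\sqrt P}$.*

The bounds in (b) and (c) match in $D$, $N$, $L$ and the kernel sizes, with no logarithmic factor.

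To compare with [2], take $\tau=0$. Let $\bar\epsilon(s,L)$ be the least robustness over the training set of a minimum-norm CNN with $L$ layers of kernel size $s$.

**Corollary 8 (The price of convolution)** *Let $s,L\ge2$, and let Assumption 5(ii) hold with a sufficiently large $C_0=C_0(d,\alpha)$. With probability at least $1-2e^{-\sqrt P}$, for all widths and all choices of minimum-norm solutions,*

$$c\,(s\sqrt L)^{-(d-\alpha)/2}\le\frac{\bar\epsilon(s,L)}{\bar\epsilon(1,L)}\le C\,(s\sqrt L)^{-(d-\alpha)/2}.$$

For two-dimensional white noise the ratio has order $1/(s\sqrt L)$, whereas [2] places it in $[s^{-L},1]$ for linear networks. Every network with kernels of size $1$ can be written with kernels of size $s$, so the loss is not a limit of expressivity. The decay becomes slow as $\alpha$ approaches $d$. This matters for photographs, whose exponent is close to $2$.

Assumption 5(i) cannot be dropped. Take $L=1$ and $\alpha=0$. The proof of (a) does not use that assumption, and it shows that a kernel with a single nonzero entry attains a margin of order $\gamma^*$. This network has robustness at least $c\sqrt{D/N}$ for every $s$.

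## 4. Gradient Flow

The general theory guarantees only stationary points of the margin problem [15], so near-optimality needs a separate argument. We consider gradient flow $\dot\theta\in-\partial\mathcal L(\theta)$ on all layers. Here $\mathcal L=\sum_{i,k}\exp(-y_if_\theta(x_{ik}))$ and $\partial$ is the Clarke subdifferential. The *gain* of a feature map is $\|\Phi(\mathbf 1)\|/\|\mathbf 1\|$, where $\mathbf 1$ is the constant image.

**Theorem 9 (Gradient flow)** *For every $\kappa_0\in(0,1]$ there are $\kappa>0$ and $C_0$, depending only on $d,\alpha,\kappa_0$, with the following property. Fix an initialization with $w=0$ and with entrywise nonnegative unit-norm kernels whose feature map has gain at least $\kappa_0$. Under Assumption 5, with probability at least $1-2e^{-\sqrt P}$, every trajectory is $\kappa$-optimal at all times after some finite time.*

Theorem 7 then applies at all these times. For example, take one channel, choose the kernel entries arbitrarily in $[1,1+L^{-1/2}]$, and normalize. Each layer has gain at least $(1+\frac1{4L})^{-1/2}$, so $\kappa_0=e^{-1/8}$ works at every depth. With any number of channels and entries in $[1,2]$, one can take $\kappa_0=2^{-L}$. This gives the sharp dependence on $s$ at each fixed depth.

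## 5. Conclusion

On clustered Gaussian images, the robustness of a near-maximum-margin CNN is a power of its effective receptive field. Nonlinearity and width change only the constants.

The result has two main limits. It requires high resolution, and we have not optimized the constants. Also, the initializations of Theorem 9 already smooth the input. We do not prove that training from a zero-mean random initialization reaches a constant fraction of the maximum margin.

## Appendix A. Additional related work

**Robustness of CNNs.** The regularizer induced by a linear CNN was studied in [5, 11, 12], and Faghri et al. [8] related it to robustness. Singla et al. [18] showed that shift invariance can reduce robustness. Our networks have a dense readout and are not shift invariant. Daniely and Mehalel [6] treat random weights. Rabinovich and Weiss [16] treat trained networks whose input patches lie in a subspace, so that part of the random initialization survives training. Our data distribution has full rank, and Theorem 7 does not involve the initialization.

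**Origin of the tools.** Concentration of measure is a known source of adversarial examples [17]. Combining it with a count of classifiers is the idea behind the law of robustness of Bubeck and Sellke [4]. Their count grows with the number of parameters, which is at least $D$ here, while ours is $O(D/\rho^d)$ at every width. Finding a nearly lossless layer by pigeonhole is in the spirit of [10, 19]. Wen and Jacot [22] proved a frequency bottleneck for very deep CNNs under conditions on their Jacobian. Lemma 10 uses Maurey's sampling argument in the uniform form found in [1]. The second half of the proof of Theorem 9 is the monotonicity argument of Lyu and Li [15].

## Appendix B. Definitions and standard facts

For a random vector $X$, write $\mathrm{Var}\,X=\mathbb E\|X-\mathbb EX\|^2$. We use four standard facts [3, 13].

- **Concentration.** If $F$ is a real $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/2\Lambda^2}$.
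- **Poincaré inequality.** If $x$ is Gaussian with covariance at most the identity and $F$ is a vector-valued Lipschitz map, then $\mathrm{Var}\,F(x)\le\operatorname{ess\,sup}\|\nabla F\|^2$. Singular covariances follow by continuity.
- **Nets.** The unit ball and the unit sphere of $\mathbb R^k$ have $\delta$-nets of size at most $(1+2/\delta)^k$.
- **Contraction** [13, Theorem 4.12]. For independent random signs $\varepsilon_i$ and $t$ ranging over a bounded set, $\mathbb E\sup_t|\sum_i\varepsilon_i\sigma(t_i)|^2\le4\,\mathbb E\sup_t|\sum_i\varepsilon_it_i|^2$.

Write $T_lh=K^{(l)}\circledast h$, $v_l=s_l^2-1$, $V_l=v_1+\dots+v_l$ and $V=V_L$. The symbol of $T=K\circledast{}$ is $\hat T(\omega)=s^{-d/2}\sum_jK_je^{2\pi i\omega\cdot j}$. The singular values of $T$ are those of all the matrices $\hat T(\omega)$ together.

A map $F$ between fields is *dominated* by $a:\mathbb Z^d\to[0,\infty)$ if

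$$\|F(h)_u-F(h')_u\|\le\sum_ja(j)\|h_{u+j}-h'_{u+j}\|\quad\text{for all }h,h',u.$$

A composition is dominated by the convolution of the dominating functions. If $\|K\|\le1$, then $T$ is dominated by $a(j)=s^{-d/2}\|K_j\|$, which has mass at most $1$. The adjoint $T^*$ is dominated by its reflection. Activations and additions of a fixed field are dominated by the point mass at $0$.

Consider a composition of such maps, with kernel sizes $s'_1,s'_2,\dots$. Increase each dominating function to a probability distribution on its cube. The composition is then dominated by a probability distribution $a$. Variances add under convolution, so a lattice point $j_0$ nearest to the mean of $a$ satisfies

$$\sum_ja(j)\|j-j_0\|_1\le C\Big(1+\sum_k(s_k'^2-1)\Big)^{1/2}.\tag{2}$$

## Appendix C. Implicit bias and margin

Consider minimizing $\|\theta\|^2$ subject to $yf_\theta(x)\ge1$ on the training set. For feasible $\theta$, the product of the $L+1$ layer norms is at least $1/\gamma(\theta)$. By the AM–GM inequality, $\|\theta\|^2\ge(L+1)\gamma(\theta)^{-2/(L+1)}$.

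Any $\theta$ with positive margin can be rescaled layer by layer to a feasible point that attains equality, and this leaves $\gamma$ unchanged. Hence every minimizer has margin $\gamma^*$.

## Appendix D. Additional Lemmas

**Lemma 10 (A net for all widths)** *For $\nu\in(0,1)$ there is a set $\mathcal N$ of normalized feature maps with kernel sizes $(s_l)$ and*

$$\log|\mathcal N|\le CL^5\rho^d\nu^{-4}\log(2L/\nu)$$

*with the following property. For every normalized network $f$ with these kernel sizes, there are $\Phi\in\mathcal N$ and $\|w\|\le1$ such that $|f(x)-\langle w,\Phi(x)\rangle|\le\nu\|x\|$ for all $x$.*

**Lemma 11 (Spectrum of one layer)** *Let $K$ have size $2\le s\le n$ and $\|K\|\le1$, and put $p(\omega)=\|\hat T(\omega)\|^2$. For real $q\ge1$ with $s\sqrt q\le2n$,*

$$D^{-1}\sum_\omega p(\omega)^q\le C(s\sqrt q)^{-d}.$$

**Lemma 12 (Variance of one position)** *Let $n\ge\rho$, let the feature map be normalized, and let $x$ be Gaussian with covariance at most the identity. Then $\mathrm{Var}\,h^{(l)}_u\le C(1+V_l)^{-d/2}$ for all $l$ and $u$.*

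**Lemma 13 (Near orthogonality)** *Let $Z$ be a centered, vector-valued, $\Lambda$-Lipschitz function of a standard Gaussian vector, with $\mathbb E\|Z\|^2=v$. Let the columns of $\mathbf Z$ be $N$ independent copies of $Z$. With probability at least $1-e^{-t}$, every unit vector $a$ satisfies*

$$\tfrac12\sqrt v-C\Lambda\sqrt{N+t}\le\|\mathbf Za\|\le2\sqrt v+C\Lambda\sqrt{N+t}.$$

For a normalized feature map $\Phi$, define the 1-Lipschitz maps

$$\Psi(z)=\mathbb E_\zeta\Phi(z+\tau\zeta),\qquad Z_\Phi(z)=\Psi(z)-\mathbb E\Psi(\mu).$$

Given a scale $R$, split $\mu=\mu^-+\mu^+$ into its frequencies $|\omega|\le1/R$ and $|\omega|>1/R$. The two parts are independent.

**Lemma 14 (Features of a cluster center)** *Let $n\ge\rho$ and let $\Phi$ be normalized.*

*(i) We have $\mathbb E\|Z_\Phi(\mu)\|^2\le CNr^2$.*

*(ii) Let $\delta\in(0,1)$, and suppose Assumption 5(i) holds and $n\ge C_\delta\rho$. There are a scale $R\le C_\delta\rho$ that does not depend on $\Phi$, a subspace $U_\Phi$ of dimension at most $C_\delta m$, and a 1-Lipschitz map $Y_\Phi$ into $U_\Phi$ such that*

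$$\mathbb EY_\Phi(\mu^+)=0,\qquad\mathbb E\|Z_\Phi(\mu)-Y_\Phi(\mu^+)\|^2\le\delta^2Nr^2 .$$

*(iii) If the kernels are nonnegative and the gain is at least $\kappa_0$, then $\mathbb E\|Z_\Phi(\mu)\|^2\ge c\kappa_0^{d+2}Nr^2$.*

**Lemma 15 (Margin of nonnegative kernels)** *Fix $\Phi$ as in Lemma 14(iii), and let Assumption 5(ii) hold with $C_0$ large in terms of $d,\alpha,\kappa_0$. With probability at least $1-e^{-2\sqrt P}$, some unit vector $w$ satisfies $y_i\langle w,\Phi(x_{ik})\rangle\ge c\kappa_0^{1+d/2}r$ for all $i,k$.*

## Appendix E. Proofs of the Lemmas and Theorems

### E.1. Proof of Lemma 10

We reduce layers $1,\dots,L$ in turn to $W=\lceil64L^2/\nu^2\rceil$ channels. At layer $l$, let $z_u$ be the patch of $h^{(l-1)}$ at $u$, multiplied by $s_l^{-d/2}$. Then $\sum_u\|z_u\|^2\le\|x\|^2$.

Channel $o$ computes $\sigma(\langle a_o,z_u\rangle)$ for some vector $a_o$. Let $b_o$ list all its outgoing weights, which are entries of $K^{(l+1)}$ if $l<L$ and of $w$ if $l=L$. Put

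$$F(z)=\sum_ob_o\,\sigma(\langle a_o,z\rangle),\qquad\lambda=\sum_o\|a_o\|\|b_o\|\le1 .$$

If $\lambda=0$, use zero weights. Otherwise sample $W$ channels independently with probabilities $\|a_o\|\|b_o\|/\lambda$, and let $\bar a_i,\bar b_i$ be their weights scaled to unit norm. The map

$$\tilde F(z)=\frac\lambda W\sum_i\bar b_i\,\sigma(\langle\bar a_i,z\rangle)$$

has mean $F(z)$. It is realized by the weights $\bar a_i/\sqrt W$ and $\lambda\bar b_i/\sqrt W$, so the network remains normalized.

For each scalar coordinate $k$, let $e_k=\sup_{\|z\|\le1}|F(z)_k-\tilde F(z)_k|$. Symmetrize, move $|\bar b_{ik}|$ inside $\sigma$, and apply contraction. This gives

$$\mathbb Ee_k^2\le\frac{16}{W^2}\,\mathbb E\Big\|\sum_i\varepsilon_i|\bar b_{ik}|\,\bar a_i\Big\|^2=\frac{16}{W^2}\sum_i\mathbb E\,\bar b_{ik}^2 .$$

So some sample has $\sum_ke_k^2\le16/W$.

If $l<L$, the next preactivation at $u$ is $s_{l+1}^{-d/2}\sum_jF(z_{u+j})_j$, where the subscript selects the weights at offset $j$. If $l=L$, the output is $\sum_uF(z_u)_u$. In both cases, homogeneity and Cauchy–Schwarz bound the norm of the change by $(\sum_ke_k^2)^{1/2}\|x\|$. The $L$ reductions therefore change $f$ by at most $4L\|x\|/\sqrt W\le\nu\|x\|/2$.

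Finally, round each kernel to a $\nu/(2L)$-net of a unit ball of dimension at most $W^2\rho^d$. This costs another $\nu\|x\|/2$ and gives $\log|\mathcal N|\le LW^2\rho^d\log(1+4L/\nu)$. □

### E.2. Proof of Lemma 11

Let $\mathbf K$ be the matrix whose columns are the flattened $K_j$, and let $e_\omega$ be the unit vector $s^{-d/2}(e^{2\pi i\omega\cdot j})_j$. Then $p(\omega)=\|\mathbf Ke_\omega\|^2$. Let $\omega_0$ maximize $p$. Since $\mathrm{tr}\,\mathbf K^*\mathbf K\le1$,

$$2p(\omega)\le p(\omega)+p(\omega_0)\le\|e_\omega e_\omega^*+e_{\omega_0}e_{\omega_0}^*\|_{\rm op}=1+|\langle e_\omega,e_{\omega_0}\rangle| .$$

With $t=|\omega-\omega_0|$, the last inner product is at most $\chi=|s^{-1}\sum_{j=0}^{s-1}e^{2\pi ijt}|$. If $t\ge1/s$, then $\chi\le1/(s\sin\pi t)\le1/2$.

If $t<1/s$, use $\chi^2=1-2s^{-2}\sum_{j,k}\sin^2(\pi(j-k)t)$. At least $cs^2$ pairs satisfy $s/4\le|j-k|\le s/2$, and for them the sine has modulus at least $st/2$. Hence $\chi\le1-cs^2t^2$. In all cases,

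$$p(\omega)\le\max\big\{3/4,\ \exp(-cs^2|\omega-\omega_0|^2)\big\}.$$

Parseval's identity gives $D^{-1}\sum_\omega p(\omega)\le s^{-d}$. Therefore

$$D^{-1}\sum_\omega p(\omega)^q\le(3/4)^{q-1}s^{-d}+\Big(\frac1n+\frac C{s\sqrt q}\Big)^d\le C(s\sqrt q)^{-d}.\qquad\square$$

### E.3. Proof of Lemma 12

The map $x\mapsto h^{(l)}$ is dominated by $a=a_1*\dots*a_l$, where $a_k(j)=s_k^{-d/2}\|K^{(k)}_j\|$. View $a$ as a function on $G$. By the Poincaré inequality and Parseval's identity,

$$\mathrm{Var}\,h^{(l)}_u\le\sum_{j\in G}a(j)^2=D^{-1}\sum_\omega\prod_{k\le l}p_k(\omega).$$

Here $p_k\le1$ is the function of Lemma 11 for the scalar kernel $(\|K_j^{(k)}\|)_j$. If $V_l=0$, we are done.

Otherwise discard the factors with $s_k=1$ and apply Hölder's inequality with exponents $q_k=V_l/v_k$. Since $V_l\le s_k^2q_k\le\frac43V_l$, Lemma 11 bounds the result by $\prod_k(CV_l^{-d/2})^{1/q_k}=CV_l^{-d/2}$. □

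### E.4. Proof of Lemma 6

We obtain an error of $C\delta m$, which suffices after rescaling $\delta$. Write $\xi_l=h^{(l)}-\mathbb Eh^{(l)}$.

**Step 1: a layer that loses little variance.** Suppose $V>0$, and let $l_0$ be the first index with $V_{l_0}\ge V/4$. Assumption 5(i) gives $V-V_{l_0}\ge V/4$. Since $\sigma$ is 1-Lipschitz, $\mathbb E\|\xi_l\|^2\le\mathbb E\|T_l\xi_{l-1}\|^2$. Thus

$$0\le\Delta_l:=\mathbb E\langle\xi_{l-1},(I-T_l^*T_l)\xi_{l-1}\rangle\le\mathbb E\|\xi_{l-1}\|^2-\mathbb E\|\xi_l\|^2 .$$

Summing and using Lemma 12 gives $\sum_{l>l_0}\Delta_l\le Cm$. So some $l>l_0$ has $v_l>0$ and $\Delta_l\le Cmv_l/V$. For this $l$, put

$$T=T_l,\qquad\xi=\xi_{l-1},\qquad q=\lfloor\delta V/v_l\rfloor,\qquad A=T(T^*T)^q .$$

Writing $\xi(u)$ for the value of $\xi$ at position $u$, we have

$$\max_u\mathbb E\|\xi(u)\|^2\le C\rho^{-d},\qquad\mathbb E\|T\xi-A\xi\|^2\le C\delta m,\qquad\|A\|^2\le C\delta^{-d/2}m.\tag{3}$$

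The first bound is Lemma 12. For the second, the inequality $t(1-t^q)^2\le q(1-t)$ on $[0,1]$, applied to $T^*T$, bounds the left side by $q\Delta_l$. For the third, $\|A\|^2\le\sum_\omega p(\omega)^{2q+1}$ and $\delta V\le s_l^2(2q+1)\le4V$, so Lemma 11 applies. If $V=0$, take $l=1$ and $q=0$, and (3) is immediate.

Let $H(z)$ be the result of applying $\sigma$ and layers $l+1,\dots,L$ to the preactivation $T\,\mathbb Eh^{(l-1)}+z$. Then $H$ is 1-Lipschitz and $\Phi(x)=H(T\xi)$. Replacing $\Phi(x)$ by $H(A\xi)$ has mean-square error at most $C\delta m$.

**Step 2: localization.** We have $(2q+1)v_l+V\le4V$. By (2), the map $H\circ A$ is dominated by a probability distribution $a$ with $\sum_ja(j)\|j-j_0\|_1\le C\rho$.

Put $b=\lceil\rho/\delta\rceil$ and partition $G$ into boxes $B$ with sides between $b$ and $2b$. There are at most $m$ boxes, and their translates $B-j_0$ also partition $G$. For $u\in B-j_0$, domination, Jensen's inequality and (3) give

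$$\mathbb E\|H(A\xi)_u-H(A1_B\xi)_u\|^2\le C\rho^{-d}\sum_ja(j)\,1[u+j\notin B].$$

For fixed $j$, at most $|B|\,\|j-j_0\|_1/b$ of these positions $u$ have $u+j\notin B$. Summing over $u$ and $B$,

$$\mathbb E\Big\|H(A\xi)-\sum_B1_{B-j_0}H(A1_B\xi)\Big\|^2\le Cm\rho/b\le C\delta m .$$

**Step 3: finitely many values per box.** Since $A$ commutes with translations,

$$\|A1_B\|^2=\frac{|B|}D\|A\|^2\le C\delta^{-3d/2}.$$

Let $\Pi_B$ project onto the right singular vectors of $A1_B$ whose squared singular value exceeds $\delta$. Its rank is at most $C\delta^{-1-3d/2}$, and $\|A1_B\xi-A\Pi_B\xi\|^2\le\delta\|1_B\xi\|^2$.

In an orthonormal basis of the range of $\Pi_B$, each coordinate of $\Pi_B\xi$ is a centered 1-Lipschitz function of a standard Gaussian vector, so it has Gaussian tails. Truncating and rounding these coordinates gives a random vector $z_B$ that takes at most $C_\delta$ values and satisfies $\mathbb E\|\Pi_B\xi-z_B\|^2\le\delta$.

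Replacing every $1_B\xi$ by $z_B$ costs at most $2\delta\,\mathbb E\|\xi\|^2+2\delta m\le C\delta m$. Altogether,

$$\mathbb E\Big\|\Phi(x)-\sum_B1_{B-j_0}H(Az_B)\Big\|^2\le C\delta m .$$

Let $U$ be the span of the fields $1_{B-j_0}H(Az)$, over all boxes $B$ and all values $z$ of $z_B$. Then $\dim U\le C_\delta m$. □

### E.5. Proof of Lemma 13

For a fixed unit vector $a$, the variable $\|\mathbf Za\|$ is $\Lambda$-Lipschitz in the underlying Gaussians and has second moment $v$. By the Poincaré inequality, its mean lies in $[\sqrt v-\Lambda,\sqrt v]$.

With probability at least $1-e^{-t}$, it is within $e=C\Lambda\sqrt{N+t}$ of $\sqrt v$ at all points of a $\frac14$-net of the sphere of size at most $9^N$. Then $\|\mathbf Z\|_{\rm op}\le\frac43(\sqrt v+e)$, and $\|\mathbf Za\|\ge\sqrt v-e-\frac14\|\mathbf Z\|_{\rm op}$ for every unit $a$. □

### E.6. Proof of Lemma 14

Note that $Nr^2=D\rho^{\alpha-d}=\rho^\alpha m$. For $1\le R\le n$,

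$$\mathbb E\|\mu^-\|^2\le Cn^\alpha\sum_{0\le k\le n/R}(k+1)^{d-1-\alpha}\le CDR^{\alpha-d}.\tag{4}$$

The image $x'=\mu^++\tau\zeta$ has covariance at most $2R^\alpha I$. Since $\Phi$ is positively homogeneous, Lemmas 6 and 12 apply to $x'$ with their mean squares multiplied by $2R^\alpha$. We also have $\Psi(\mu^+)=\mathbb E[\Phi(x')\mid\mu^+]$ and $\|\Psi(\mu)-\Psi(\mu^+)\|\le\|\mu^-\|$.

(i) Take $R=\rho$. Then $\mathrm{Var}\,\Psi(\mu)\le2\,\mathrm{Var}\,\Phi(x')+2\,\mathbb E\|\mu^-\|^2\le CNr^2$.

(ii) By (4), we can choose $R=C_\delta\rho$ so that $\mathbb E\|\mu^-\|^2\le\delta^2Nr^2/4$. Apply Lemma 6 with accuracy $\delta^2(\rho/R)^\alpha/8$. It gives a subspace $U_\Phi$ with $\mathbb E\,\mathrm{dist}(\Phi(x'),U_\Phi)^2\le\delta^2Nr^2/4$.

Let $\Pi$ project onto $U_\Phi$, and set $Y_\Phi(z)=\Pi(\Psi(z)-\mathbb E\Psi(\mu^+))$. Then $Z_\Phi(\mu)-Y_\Phi(\mu^+)$ is the centered version of

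$$\big(\Psi(\mu)-\Psi(\mu^+)\big)+(I-\Pi)\Psi(\mu^+).$$

Each term has mean square at most $\delta^2Nr^2/4$, the second by Jensen's inequality.

(iii) Let $J=T_L\cdots T_1$. With nonnegative kernels, every ReLU after the first acts as the identity. Hence $\Phi(x)-\Phi(-x)$ equals $Jx$ for the ReLU and $2Jx$ for the identity activation. Since $\zeta$ and $\mu$ are symmetric,

$$4\,\mathbb E\|Z_\Phi(\mu)\|^2\ge\mathbb E\|J\mu\|^2=\sum_\omega S(\omega)\|\hat J(\omega)\|^2 .$$

The gain is $\|\hat J(0)\|$. The coefficients of $J$ are bounded in norm by a distribution satisfying (2), so $\|\hat J(\omega)\|\ge\kappa_0-C\rho|\omega|$.

At least $D(c\kappa_0/\rho)^d$ frequencies satisfy $|\omega|\le c\kappa_0/\rho$. Each of them has $\|\hat J(\omega)\|\ge\kappa_0/2$ and $S(\omega)\ge(\rho/2)^\alpha$. This proves the bound. □

### E.7. Proof of Lemma 15

The image $\mu$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, with $\Lambda=n^{\alpha/2}$. From (1) and Assumption 5(ii),

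$$\Lambda^2=Nr^2/P,\qquad N\le P^{1/6},\qquad r^2\ge P^{5/6},\qquad\log(NM)\le2P^{1/4},\qquad D\ge m\ge P.\tag{5}$$

Let $Q$ project onto the orthogonal complement of $\mathbb E\Psi(\mu)$. Then $Q\Psi(\mu)=QZ_\Phi(\mu)$ is centered. By the Poincaré inequality, removing one direction lowers the variance by at most $\Lambda^2$.

Let $\mathbf Z$ have columns $Q\Psi(\mu_i)$. Apply Lemma 14(iii), and then Lemma 13 with $t=3\sqrt P$. The least singular value of $\mathbf Z$ is at least $c'r\sqrt N$, where $c'=c\kappa_0^{1+d/2}$.

The vector $w_0=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}y$ satisfies $\langle w_0,\Psi(\mu_i)\rangle=y_i$ and $\|w_0\|\le1/(c'r)$. Put $w=w_0/\|w_0\|$. Given the centers, $y_i\langle w,\Phi(x_{ik})\rangle$ has mean at least $c'r$ and is 1-Lipschitz in the noise. All $NM$ of these values exceed $c'r/2$, except with probability $NMe^{-c'^2r^2/8}$. By (5), the total failure probability is at most $e^{-2\sqrt P}$. □

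### E.8. Proof of Theorem 7

We choose $\delta$ small in terms of $d,\alpha,\kappa,\beta$, and then $C_0$ large in terms of these and $\delta$. In particular $n/\rho\ge\sqrt P\ge C_\delta$.

Take $\mathcal N$ from Lemma 10 with $\nu=\delta(N\rho^d)^{-1/2}$. Then

$$\nu\sqrt D\le\delta r,\qquad\log|\mathcal N|\le C_\delta(LN\rho^d)^6\le C_\delta P/C_0 .$$

Take $R$, $U_\Phi$ and $Y_\Phi$ from Lemma 14(ii). Write $\mu_i=\mu_i^-+\Gamma g_i$, where $\Gamma$ is the Fourier multiplier $\sqrt S\,1_{|\omega|>1/R}$ and $\mathbf g=(g_i)$ is standard Gaussian and independent of $\boldsymbol\mu^-=(\mu_i^-)$. Note that $\|\Gamma\|_{\rm op}\le R^{\alpha/2}$. For $N$ numbers $a_i$, write $|a_i|_N=(N^{-1}\sum_ia_i^2)^{1/2}$.

**Step 1: typical data.** Call $(\boldsymbol\mu^-,\mathbf g)$ *typical* if $\|\mu_i\|\le C\sqrt D$ for all $i$ and, for every $\Phi\in\mathcal N$,

$$\big\|[Z_\Phi(\mu_i)]_i\big\|_{\rm op}\le Cr\sqrt N,\qquad\big\|[Z_\Phi(\mu_i)-Y_\Phi(\Gamma g_i)]_i\big\|_{\rm op}\le3\delta r\sqrt N.\tag{6}$$

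This fails with probability at most $e^{-2\sqrt P}$. The bound on $\|\mu_i\|$ follows from (4) with $R=1$ and concentration. For (6), use Lemmas 13 and 14 with $t=\log|\mathcal N|+3\sqrt P$. The columns are centered and $2\Lambda$-Lipschitz, and (5) gives $C\Lambda\sqrt{N+t}\le\delta r\sqrt N$ once $C_0$ is large.

Next, given the centers, $\|M^{-1}\sum_k\Phi(x_{ik})-\Psi(\mu_i)\|$ is $M^{-1/2}$-Lipschitz in the noise and has second moment at most $D/M$. So it is at most $2\sqrt{D/M}\le\delta r$, except with probability $e^{-D/2}$. Likewise, each noise vector has norm at most $2\sqrt D$, except with probability $e^{-D/2}$. By (5), these bounds hold for all $i$, $k$ and $\Phi\in\mathcal N$, except with probability $e^{-2\sqrt P}$. We work on these events from now on.

**Step 2: parts (a) and (b).** Rescale the layers of a network $f$ to unit norm, which changes neither its decisions nor its margin. Put $\bar f(z)=\mathbb E_\zeta f(z+\tau\zeta)$, and take $(\Phi,w)$ from Lemma 10. For $\|z\|\le C\sqrt D$ and all $i$,

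$$|\bar f(z)-\langle w,\Psi(z)\rangle|\le C\delta r,\qquad\Big|\frac1M\sum_kf(x_{ik})-\bar f(\mu_i)\Big|\le C\delta r.\tag{7}$$

Since $\sum_iy_i=0$, the margin of $f$ is at most

$$\frac1N\sum_iy_i\langle w,Z_\Phi(\mu_i)\rangle+C\delta r\le Cr .$$

Single-channel constant kernels of unit norm have gain $1$ and fit into every architecture. So Lemma 15 gives $\gamma^*\ge cr$, which proves (a).

Now let $f$ be $\kappa$-optimal. Its margin is at least $\kappa'r$, where $\kappa'=c\kappa$. By (7),

$$y_i\bar f(\mu_i)\ge\kappa'r-C\delta r\ge\kappa'r/2.\tag{8}$$

A fresh sample has $y_if(x)\ge\kappa'r/4$, except with probability $e^{-\kappa'^2r^2/32}\le e^{-\sqrt P}$. Since $f$ is 1-Lipschitz, (b) follows.

**Step 3: a short description of $f$.** Let $b=\langle w,\mathbb E\Psi(\mu)\rangle$. By (7) and (8), $y_i(b+\langle w,Z_\Phi(\mu_i)\rangle)\ge-C\delta r$. Average this over $N/2$ indices with $y_ib=-|b|$. Then (6) gives $|b|\le Cr$.

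Round $b$ to $\tilde b\in\delta r\mathbb Z$. Let $\Pi$ project onto $U_\Phi$, and round $\Pi w$ to a point $\tilde w$ of a fixed $\delta$-net of the unit ball of $U_\Phi$. The *description* of $f$ is the function

$$F(g)=\tilde b+\langle\tilde w,Y_\Phi(\Gamma g)\rangle .$$

It belongs to a deterministic family of at most $|\mathcal N|(3/\delta)^{C_\delta m}C/\delta\le e^{\mathcal I}$ functions, where $\mathcal I=C_\delta m\ge P$.

Let $\mathbf g'$ be any point for which $(\boldsymbol\mu^-,\mathbf g')$ is typical, and put $\mu_i'=\mu_i^-+\Gamma g_i'$. Then

$$|\bar f(\mu_i')-F(g_i')|_N\le C\delta r.\tag{9}$$

Indeed, the difference equals

$$\big(\bar f(\mu_i')-\langle w,\Psi(\mu_i')\rangle\big)+(b-\tilde b)+\langle w,Z_\Phi(\mu_i')-Y_\Phi(\Gamma g_i')\rangle+\langle\Pi w-\tilde w,Y_\Phi(\Gamma g_i')\rangle .$$

The first term is bounded by (7), the second by the rounding, and the last two by (6). The estimate is deterministic, so $\mathbf g'$ is allowed to depend on $f$.

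**Step 4: a nearby dataset with reversed labels.** Let $\pi$ exchange the indices $2i-1$ and $2i$ for all $i$, so that it reverses every label. Condition on $\boldsymbol\mu^-$. Let $\mathcal E$ be the set of $\mathbf g'$ for which both $(\boldsymbol\mu^-,\mathbf g')$ and $(\boldsymbol\mu^-,\pi\mathbf g')$ are typical. Then $\pi\mathcal E=\mathcal E$. The unconditional probability that $\mathbf g\notin\mathcal E$ is at most $2e^{-2\sqrt P}$.

For each possible description $F$, define

$$E_F=\big\{\mathbf g'\in\mathcal E:\ |(\kappa'r-y_iF(g_i'))_+|_N\le C_1\delta r\big\}.$$

These sets depend on the data only through $\boldsymbol\mu^-$. By (8) and (9), we can fix $C_1=C_1(d,\alpha)$ so that $\mathbf g\in E_F$ whenever $\mathbf g\in\mathcal E$ and $F$ describes a $\kappa$-optimal network.

Call $E_F$ *small* if its Gaussian measure is below $e^{-2\mathcal I}$. The union of the small sets has measure at most $e^{-\mathcal I}$.

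If $E_F$ is not small, the 1-Lipschitz function $\mathrm{dist}(\cdot,\pi E_F)$ vanishes with probability at least $e^{-2\mathcal I}$, because $\pi$ preserves the measure. By concentration its mean is at most $2\sqrt{\mathcal I}$. Applying concentration again,

$$\mathbb P\big(\mathrm{dist}(\mathbf g,\pi E_F)\ge4\sqrt{\mathcal I}\big)\le e^{-2\mathcal I}.$$

Take a union bound over $F$. Except with probability $2e^{-\mathcal I}$, for every $F$ with $\mathbf g\in E_F$ there is $\mathbf g'\in\pi E_F$ with $\|\mathbf g'-\mathbf g\|\le4\sqrt{\mathcal I}$.

The failure probabilities so far sum to at most $5e^{-2\sqrt P}+2e^{-P}\le e^{-\sqrt P}$.

**Step 5: part (c).** Let $F$ describe $f$, and take $\mathbf g'$ as in Step 4. The pair $(\boldsymbol\mu^-,\mathbf g')$ is typical. Since $\pi$ reverses the labels, $|(\kappa'r+y_iF(g_i'))_+|_N\le C_1\delta r$. By (9),

$$|(\kappa'r+y_i\bar f(\mu_i'))_+|_N\le C\delta r .$$

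The fraction of indices with $y_i\bar f(\mu_i')>-\kappa'r/2$ is thus at most $(2C\delta/\kappa')^2$, which is at most $\beta/2$ by the choice of $\delta$. The fraction with $\|g_i'-g_i\|^2>32\mathcal I/(\beta N)$ is also at most $\beta/2$.

For every remaining index, put $\eta_i=\Gamma(g_i'-g_i)=\mu_i'-\mu_i$. Then

$$\|\eta_i\|^2\le\frac{32R^\alpha\mathcal I}{\beta N}\le\frac{C_\delta}\beta\cdot\frac{\rho^\alpha m}N=\frac{C_\delta}\beta r^2\le C_0^2r^2 .$$

For a fresh sample $x=\mu_i+\tau\zeta$, the variable $y_if(x+\eta_i)$ is 1-Lipschitz in $\zeta$ and has mean at most $-\kappa'r/2$. It is negative except with probability $e^{-\kappa'^2r^2/8}\le e^{-\sqrt P}$. □

### E.9. Proof of Corollary 8

Assumption 5(ii) for kernel size $s$ implies the same assumption for kernel size $1$, with a larger $P$. Apply Theorem 7 to both architectures with $\kappa=1$ and $\beta=1/2$.

When $\tau=0$, fresh samples coincide with training points. By (b), (c) and continuity, the least robustness over the training set lies between $cr$ and $Cr$ for each architecture. Finally, $\rho=1$ for size $1$, and $\frac34s^2L\le\rho^2\le s^2L$ for $s\ge2$. □

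### E.10. Proof of Theorem 9

Write $q_{ik}=y_if_\theta(x_{ik})$, and let $\theta_0,\dots,\theta_L$ be the readout and the $L$ kernels. Along a trajectory, for almost every $t$,

$$\dot{\mathcal L}=-\|\dot\theta\|^2,\qquad\dot w=\sum_{i,k}e^{-q_{ik}}y_i\Phi_t(x_{ik}),\qquad\langle\theta_l,\dot\theta_l\rangle=\psi:=\sum_{i,k}q_{ik}e^{-q_{ik}}.$$

The first identity holds for subgradient trajectories of every locally Lipschitz function definable in an o-minimal structure [7], and $\mathcal L$ is such a function. The other two follow from linearity in $w$ and homogeneity in each layer at points of differentiability. They extend to Clarke subgradients by limits and convex combinations.

With the stated probability, $\gamma^*\le Cr$, $X:=\max_{i,k}\|x_{ik}\|\le C\sqrt D$, and Lemma 15 gives a unit vector $w_*$ with

$$y_i\langle w_*,\Phi_0(x_{ik})\rangle\ge\gamma_0:=c\kappa_0^{1+d/2}r\quad\text{for all }i,k.$$

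**Early phase.** Let $\ell(t)$ be the length of the trajectory up to time $t$, and put $\ell_0=\gamma_0/(2eLX)\le1/L$. While $\ell\le\ell_0$, every kernel has norm at most $1+1/L$, and

$$\|\Phi_t(x_{ik})-\Phi_0(x_{ik})\|\le eL\ell X\le\gamma_0/2 .$$

Hence $\|\dot\theta\|\ge\langle w_*,\dot w\rangle\ge\gamma_0\mathcal L/2$. The loss is bounded away from zero on bounded sets, so $\ell$ reaches $\ell_0$ at a finite time $t_0$. Until then,

$$\frac d{dt}\log\frac1{\mathcal L}=\frac{\|\dot\theta\|^2}{\mathcal L}\ge\frac{\gamma_0}2\,\dot\ell .$$

By (5) and Assumption 5(ii),

$$\gamma_0\ell_0\ge\frac{c\kappa_0^{d+2}\sqrt D}{LN\rho^d}\ge c\kappa_0^{d+2}P^{1/3}\ge4\log(NM).$$

Since $\mathcal L(0)=NM$, we get $\log(1/\mathcal L(t_0))\ge\gamma_0\ell_0/4$. At time $t_0$ we also have $\prod_l\|\theta_l\|\le e\ell_0$. So the smoothed margin

$$\tilde\gamma=\frac{\log(1/\mathcal L)}{\prod_l\|\theta_l\|}$$

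is at least $\gamma_0/(4e)$ at time $t_0$.

**Late phase.** For $t\ge t_0$ we have $\mathcal L<1$ and $q_{ik}\ge\log(1/\mathcal L)$. Thus $\gamma\ge\tilde\gamma$ and $\psi\ge\mathcal L\log(1/\mathcal L)>0$. Since $\|\dot\theta_l\|\ge\psi/\|\theta_l\|$,

$$\frac d{dt}\log\log\frac1{\mathcal L}=\frac{\|\dot\theta\|^2}{\mathcal L\log(1/\mathcal L)}\ge\sum_l\frac\psi{\|\theta_l\|^2}=\frac d{dt}\log\prod_l\|\theta_l\| .$$

So $\tilde\gamma$ is nondecreasing. For all $t\ge t_0$, we conclude that $\gamma(\theta(t))\ge\gamma_0/(4e)\ge c\kappa_0^{1+d/2}\gamma^*$. □
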